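# Learning with Exogenous Dynamics and No Resets: The Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

When the only unknown part of a Markov Decision Process is an action-independent chain on $X$ states, regret of order $\sqrt{XK}$ over $K$ episodes is achievable, up to factors in the horizon and in the logarithm of the number of controllable states. That logarithm is the description length of a portfolio or an inventory, and it can be large. We determine the best guarantee that does not depend on the controllable state space at all, when the controllable state carries over between episodes or is chosen adaptively. With horizon $H$, $A$ actions and $K\ge 3HX^{7/2}$, the minimax regret is, up to universal constants,
$$H^{3/2}\,X^{3/4}\,\min\{\log A,X\}^{1/4}\sqrt K .$$
The optimal algorithm plans greedily in a model that it corrects by testing its past decision problems on later data. Every learner that looks only at the exogenous data, including plug-in value iteration, can be forced to incur regret of order $H^{3/2}X\sqrt K$.

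## 1 Introduction

Many control problems combine a mechanism that the operator understands with an outside signal that the operator can only watch. Maran, Salaorni and Restelli (2026) model this as a *Partially Controllable MDP* (PCMDP). The state has a controllable part, with $Y$ values and known dynamics, and an exogenous part, with $X$ values, that follows an unknown Markov chain. Their algorithm ExAVI plans greedily in the empirical chain and has regret $\widetilde O(H^2\sqrt{XK}+H^3X^2)$. They also give a model-free algorithm, ExAQ, and an $\Omega(\sqrt{XK})$ lower bound.

Two features of this result interact. First, the leading term hides a factor $\sqrt{\log Y}$. For a portfolio, $\log Y$ is proportional to the number of positions and may well exceed $X$. Second, the environment chooses each initial state. This freedom matters in practice, since a portfolio is not reset overnight. The problem faced in the morning then depends on the same data from which the agent estimated the chain, and a large controllable state has room to record what those data left undecided.

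We ask what regret can be guaranteed *uniformly over the controllable part*. The best such guarantee we know of is linear in $X$ (Liang et al., 2026), while the lower bound above is $\sqrt X$. Neither exponent is the right one. Our contributions are the following.

1. We introduce *Audited Value Iteration* (AudVI), whose regret is $O(H^{3/2}X^{3/4}\min\{\log A,X\}^{1/4}\sqrt K)$ for every $K$ and $Y$ (Theorem 1). A variant keeps the exponent $3/4$ when the environment also chooses the exogenous initial state (Theorem 2).
2. We prove a matching lower bound. It needs no adversary: the controllable state simply carries over under known dynamics (Theorem 3). In particular, the dependence on $Y$ cannot be deleted from the $\sqrt X$ bounds.
3. We show that ExAVI, ExAQ and all other learners that use only exogenous data are suboptimal by a factor $X^{1/4}$, already with two actions (Theorem 4).

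Section 2 fixes the model, Section 3 gives the algorithms and results, and Section 4 discusses earlier work. All proofs are in Appendix A.

## 2 Framework Formulation

**Definition 1** (PCMDP; Maran et al., 2026). A PCMDP has horizon $H\ge2$, an action set of size $A\ge 2$, finitely many states $s=(x,y)\in\mathcal X\times\mathcal Y$, rewards $r_h(x,y,a)\in[0,1]$, and transitions
$$\mathbb P(x_{h+1},y_{h+1}\mid x_h,y_h,a_h)=p_h(x_{h+1}\mid x_h)\,p^\diamond_h(y_{h+1}\mid x_h,y_h,a_h).$$

**Assumption 1.** The learner knows $p^\diamond$ and $r$, and observes the states. It does not know $p$.

The cardinalities $X,Y$ are written $S^\bullet,S^\diamond$ by Maran et al. A *row* is a pair $i=(h,x)$ with $h<H$, and $p_i:=p_h(\cdot\mid x)$. A *trajectory* always means the exogenous sequence $x_1,\dots,x_H$. The letters $c,C$ in bounds denote positive universal constants.

**Value Functions.** We write $V_h^\pi$ and $V_h^\star$ for the true value functions, and $\pi^\star$ for a deterministic optimal Markov policy. A *forecast* $q$ assigns a strictly positive distribution $q_i$ on $\mathcal X$ to each row. Value iteration with $q$ in place of $p$ gives functions $Q_h^q,V^q_h$ and a deterministic greedy policy $\pi^q$.

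**Regret.** In episode $k$ the learner announces a Markov policy $\pi_k$, and then the initial state $s_1^k$ is determined. The regret is $R_K=\sum_{k\le K}\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big)$.

### 2.1 How Episodes Start

**Definition 2.** We consider three protocols, each a special case of the next.

- *Carry-over:* $y_1^{k+1}=y_H^k$, and each $x_1^k$ is drawn afresh from a fixed distribution $p_0$, which need not be known.
- *Adaptive starts:* the environment picks $y_1^k$ knowing the model, the past and $\pi_k$. Then $x_1^k\sim p_0$ is drawn afresh.
- *Free starts:* the environment picks both $x_1^k$ and $y_1^k$ with the same knowledge.

The third is the protocol of Maran et al. In the first two the exogenous process stays entirely exogenous, so the trajectories are i.i.d.

**Trading.** An episode is a trading day, $x$ is the market state, and $y$ is a book of open contracts. Keeping the book overnight is carry-over. If clients who follow the market also add contracts to it, the starts are adaptive.

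## 3 Algorithms

### 3.1 Adaptive Starts: AudVI

The rate comes from the following balance. Estimating the chain from $T$ episodes leaves a relative-entropy error of about $d/T$, where $d=HX^2$. A start from which the greedy policy loses $\varepsilon H$ exposes a correction that removes about $\varepsilon^2$ of this error. We show that the correction can be described in $\Gamma\approx HX\log A$ nats, however large $Y$ is, so $\Gamma/\varepsilon^2$ fresh episodes suffice to find it. The loss can therefore persist for about $d\Gamma/(T\varepsilon^4)$ episodes. Equating this with $T$ gives $\varepsilon\approx(d\Gamma)^{1/4}/\sqrt T$.

**Algorithm Structure.** For a forecast $q$ and a row $i=(h,x)$, let
$$\delta_i^q(y,x'):=V^q_{h+1}(x',y)-\sum_z q_i(z)V^q_{h+1}(z,y).$$
Put $\phi(u):=u-3u^2$. The *score* of a family $u=(u_i)$ of functions on $\mathcal X$, on a sample of $\tau$ trajectories, is
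$$\widehat\Phi(u):=\frac1\tau\sum_{j=1}^\tau\sum_{h<H}\phi\big(u_{h,x_h^j}(x^j_{h+1})\big).$$
A *simulator draw* is a collection $F$ of independent variables $F_h(x,y,a)\sim p_h^\diamond(\cdot\mid x,y,a)$.

> **Procedure Audit.** Input: a forecast $q$, a start $y_1$, a step size $\lambda\le 1/(24H)$, and $2\tau$ trajectories.
>
> 1. Build a forest whose nodes are the rows visited by the first $\tau$ trajectories. For $h\ge2$, the parent of $(h,x)$ is its predecessor on the first trajectory that visits it.
> 2. Make a simulator draw $F$. A *labeling* gives each node $i$ an action $a_i$ and a sign $\sigma_i\in\{0,\pm1\}$. For $i=(h,x)$ it defines $y(i):=F_h(x,y(\mathrm{parent}(i)),a_i)$, using $y_1$ in place of the parent's state at a root. Set $u_i:=\sigma_i\lambda\,\delta^q_i(y(i),\cdot)$, and set $u_i:=0$ off the forest.
> 3. Let $\widehat u$ maximize the score on the last $\tau$ trajectories over all labelings.
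> 4. Return $q_i':=q_i\,(1+\widehat u_i)$.

Since $\langle q_i,u_i\rangle=0$ and $|u_i|\le1/24$, the output is again a forecast. The *add-one estimate* from $n$ samples with counts $N(\cdot)$ is $(N(\cdot)+1)/(n+X)$. Let
$$\ell:=2+\log(3A),\qquad \Gamma:=HX\ell,\qquad d:=HX^2 .$$

> **Algorithm 1 (AudVI).** For $T=1,2,4,\dots$, play the epoch of episodes $T,\dots,2T-1$ as follows.
>
> 1. Set $\tau=\lceil T\sqrt{\ell/X}\rceil$ and $\lambda=\min\{1,\sqrt{\Gamma/\tau}\}/(24H)$. Cut the epoch into batches of $2\tau$ episodes, the last possibly shorter.
> 2. Let $q^1=q^2$ be the row-wise add-one estimate from the first $T-1$ trajectories.
> 3. In batch $b$, play $\pi^{q^b}$.
> 4. Obtain $q^{b+2}$ by auditing $q^b$ at the start of a uniformly random episode of batch $b$, using the trajectories of batch $b+1$.

**Theoretical Guarantees.** Like ExAVI, the algorithm uses no optimism. Its bound has no burn-in term and no logarithm of $K$ or $Y$.

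**Theorem 1.** *Under adaptive starts, for every PCMDP and every $K$, AudVI satisfies*
$$\mathbb E R_K\le C\,H^{3/2}X^{3/4}\min\{\log A,X\}^{1/4}\sqrt K .$$

### 3.2 Free Starts: Row-AudVI

If the environment also picks $x_1^k$, different rows collect data at unrelated speeds. We therefore give each row its own clock.

**Algorithm Structure.** In episode $k$, play greedily for the current forecast $q$, and make a simulator draw after $s_1^k$ is revealed. Let $\mathcal Y_h^k$ be the set of states $y_{h+1}$ that this draw produces from $y_1^k$, along the observed $x^k_1,\dots,x_h^k$, under some action sequence. Attach to the visit to row $i=(h,x_h^k)$ the set
$$\mathcal U_h^k:=\{\sigma\lambda\,\delta_i^q(y,\cdot):\ y\in\mathcal Y_h^k,\ \sigma\in\{0,\pm1\}\}.$$
The parameters are
$$\ell':=1+\log(3A^H),\qquad W:=6HX\sqrt{X\min\{\ell',X\}}\,\log_2(2K),\qquad \lambda:=\frac{\min\{1,\sqrt{W/K}\}}{24H}.$$

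Each row groups its own visits $T,\dots,2T-1$ into an epoch, and cuts the epoch into batches of $\tau=\lceil T\sqrt{\ell'/X}\rceil$ visits. The first two batches use the add-one estimate from the row's first $T-1$ successors. Batch $b+2$ uses $q_i^b(1+\widehat u)$. Here $\widehat u$ is chosen from the set attached to a uniformly random visit of batch $b$, so as to maximize the average of $\phi(u(x'))$ over the successors $x'$ seen in batch $b+1$. A row's current forecast is that of the batch containing its next visit.

**Theoretical Guarantees.**

**Theorem 2.** *Under free starts, for every PCMDP and every $K$, Row-AudVI satisfies*
$$\mathbb E R_K\le C\,H^{3/2}X^{3/4}\min\{H\log A,X\}^{1/4}\sqrt{K\log(2K)} .$$

### 3.3 Lower Bounds

Theorem 1 is tight in all four parameters, even under the mildest protocol.

**Theorem 3.** *Let $H\ge3$, $X\ge4$, $A\ge2$ and $K\ge3HX^{7/2}$. There are a finite set $\mathcal Y$, a first state $y_1^1$, deterministic controllable dynamics and rewards such that, under carry-over, every learner has*
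$$\mathbb E R_K\ge c\,H^{3/2}X^{3/4}\min\{\log A,X\}^{1/4}\sqrt K$$
*for some exogenous chain.*

In the construction, a row with $2m^2$ successors hides $m$ codewords of length $m$. Just before a codeword is decoded, the posterior is split between it and its rivals. A bet on it then has a gap $\sqrt m$ times the usual statistical resolution, but this lasts only a $1/m$ fraction of the time. Codes of different sizes stagger these periods, and the controllable state presents whichever bet is currently undecided.

Finally, the learner must revisit its past starts. Call a learner *forgetful* if $\pi_k$ is a function of the earlier exogenous trajectories and of independent randomness. Its actions may still depend arbitrarily on the current state. ExAVI and ExAQ are both forgetful.

**Theorem 4.** *Let $H\ge3$, $X\ge4$ and $A=2$. For every forgetful learner there are a PCMDP and an adaptive start rule with*
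$$\mathbb E R_K\ge c\min\{HK,\ H^{3/2}X\sqrt K\}.$$
*For ExAVI with a fixed tie-breaking order, the same bound holds under carry-over.*

## 4 Related Works

The closest work is Maran et al. (2026). Their bound is better in $X$ when $\log Y$ is small, whereas we settle the worst case over $Y$. Liang et al. (2026) prove $\widetilde O(H^2X\sqrt K)$ for greedy planning in a closely related tabular model. For i.i.d. exogenous inputs, Wan et al. (2024) obtain $\widetilde\Theta(H\sqrt{rK})$ in terms of an effective dimension $r$, and Pla et al. (2026) obtain PAC bounds independent of the number of inputs. To our knowledge, the effect of data-dependent starts on the exponent of $X$ has not been studied.

Data-dependent questions are the subject of adaptive data analysis (Dwork et al., 2015; see Marchant and Rubinstein, 2024, for growing samples). There the sample can be hidden from the analyst, while here the environment sees all of it. The idea that a prior built from an error-correcting code leaves large posterior uncertainty in one direction is due to Elder (2016). Theorem 3 superposes and staggers many codes to sustain this effect over time. Its waiting state follows Domingues et al. (2021), and its bets extend the hard instances of Maran et al.

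Correcting a distribution along a failed test is the principle of private multiplicative weights (Hardt and Rothblum, 2010) and of decision calibration (Zhao et al., 2021). We also borrow the linear update of Cesa-Bianchi et al. (2007), the interleaving of Weinberger and Ordentlich (2002), the total-variance argument of Azar et al. (2017), and the frozen simulator noise of Ng and Jordan (2000). Our forest is a layered analogue of the first-entrance tree of Broder (1989) and Aldous (1990).

## 5 Discussion and Conclusions

Exogeneity makes exploration unnecessary, but it does not make the exogenous data sufficient for optimal learning. When the controllable state is large and depends on the past, the optimal exponent of $X$ is $3/4$. The minimax regret $H(d\Gamma)^{1/4}\sqrt K$ is the geometric mean of the rate $H\sqrt{dK}$ for learning the whole chain and the rate $H\sqrt{\Gamma K}$ associated with auditing one start.

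**Limitations and Future Work.** Under free starts our bounds differ by a factor of at most $H^{1/4}\sqrt{\log 2K}$. The upper bounds hold in expectation, and the threshold on $K$ in Theorem 3 is not optimized. The hard instances have exponentially many controllable states, as they must for fixed $H$ by the bound of Maran et al. We do not determine the rate for intermediate $Y$, and we report no experiments.

## A Proofs and Regret Analysis

### A.1 Results of General Interest

For a trajectory started from $p_0$, let $\mu_i$ be the probability of visiting row $i$, and let
$$L(q):=\sum_i\mu_i\,\mathrm{KL}(p_i\|q_i).$$
This is the relative entropy between the trajectory laws of $(p_0,p)$ and $(p_0,q)$. The first lemma is classical.

**Lemma 1.** *The add-one estimate from $n$ i.i.d. samples of $p_i$ has $\mathbb E\,\mathrm{KL}(p_i\|q_i)\le X/(n+1)$. The row-wise add-one estimate from $n$ i.i.d. trajectories has $\mathbb EL(q)\le d/(n+1)$.*

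*Proof.* We use $\mathbb E[\alpha/(1+\mathrm{Bin}(n,\alpha))]\le1/(n+1)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(p_i\|q_i)\le\log\sum_x\mathbb E\frac{p_i(x)^2}{q_i(x)}\le\log\frac{n+X}{n+1}\le\frac X{n+1}.$$
For the second claim, condition on the number $N_i\sim\mathrm{Bin}(n,\mu_i)$ of visits to row $i$. The successors are i.i.d. from $p_i$, so the row contributes at most $\mathbb E[\mu_iX/(N_i+1)]\le X/(n+1)$. ∎

Call $u=(u_i)$ a *test* for $q$ if $|u_i|\le1/24$ and $\langle q_i,u_i\rangle=0$ for all $i$. Let $\Phi(u):=\mathbb E\widehat\Phi(u)=\sum_i\mu_i\langle p_i,\phi(u_i)\rangle$.

**Lemma 2.** *Fix $q$ and a finite set $\mathcal U$ of tests. Let $\widehat u\in\mathcal U$ maximize the score on $\tau$ i.i.d. trajectories, and let $q'=q(1+\widehat u)$. If $J$ rows have $\mu_i>0$, then*
$$\mathbb EL(q')\le L(q)-\max_{u\in\mathcal U}\Phi(u)+\frac{\log|\mathcal U|+J}{\tau}.$$

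*Proof.* Let $\bar u_i=\langle p_i,u_i\rangle$ and $v_i=\langle p_i,u_i^2\rangle$, and let $\widehat\mu_i$ be the empirical frequency of row $i$.

For $|u|\le1/24$ we have $|\phi(u)|\le\frac98|u|$, hence $e^{\phi(u)}\le1+\phi(u)+u^2=1+u-2u^2$. Therefore $\langle p_i,e^{\phi(u_i)}\rangle\le e^{\bar u_i-2v_i}$. Revealing the transitions one at a time gives, for each fixed $u$,
$$\mathbb E\exp\Big(\tau\Big[\widehat\Phi(u)-\sum_i\widehat\mu_i(\bar u_i-2v_i)\Big]\Big)\le1 .$$
So the maximum of the bracket over $\mathcal U$ has expectation at most $\log|\mathcal U|/\tau$.

Next, $|\bar u_i-2v_i|\le2\sqrt{v_i}$, so for $\mu_i>0$,
$$\widehat\mu_i(\bar u_i-2v_i)\le\mu_i(\bar u_i-v_i)+(\widehat\mu_i-\mu_i)^2/\mu_i .$$
The last term does not depend on $u$ and has mean at most $1/\tau$.

Finally, $\log(1+u)\ge u-u^2$ gives $L(q)-L(q(1+u))\ge\sum_i\mu_i(\bar u_i-v_i)$. Applying these three bounds at $\widehat u$ yields
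$$L(q)-\mathbb EL(q')\ge\mathbb E\widehat\Phi(\widehat u)-(\log|\mathcal U|+J)/\tau,$$
and $\mathbb E\widehat\Phi(\widehat u)\ge\max_u\Phi(u)$. ∎

### A.2 Regret Bound for AudVI

Fix $q$ and $0<\lambda\le1/(24H)$. Define
$$e_i(y):=\langle p_i,\delta_i^q(y,\cdot)\rangle,\qquad w_i(y):=\langle p_i,\delta_i^q(y,\cdot)^2\rangle,$$
$$g_i(y):=\max_{\sigma\in\{0,\pm1\}}\langle p_i,\phi(\sigma\lambda\delta_i^q(y,\cdot))\rangle=\big(\lambda|e_i(y)|-3\lambda^2w_i(y)\big)_+\in[0,1].$$
The *gain* of a policy is $G(\pi,s_1):=\mathbb E^\pi\big[\sum_{h<H}g_{h,x_h}(y_{h+1})\mid s_1\big]$, where the expectation is in the true model. We first show that regret forces a large gain.

**Lemma 3.** *For every $s_1$,*
$$\lambda\big(V_1^\star-V_1^{\pi^q}\big)(s_1)\le2G(\pi^\star,s_1)+2G(\pi^q,s_1)+36\lambda^2H^2 .$$

*Proof.* Run a policy $\pi$ from $s_1$ in the true model. Abbreviate
$$V_h=V_h^q(s_h),\qquad M_h=\sum_zq_{h,x_h}(z)V^q_{h+1}(z,y_{h+1}),\qquad \bar M_h=\mathbb E[M_h\mid s_h,a_h],$$
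and let $e_h,w_h$ be the values of $e_{h,x_h},w_{h,x_h}$ at $y_{h+1}$. Given the past and $y_{h+1}$, the state $x_{h+1}$ has law $p_{h,x_h}$. So $V_{h+1}-M_h$ has conditional mean $e_h$ and conditional second moment $w_h$. Also $\bar M_h=(Q_h^q-r_h)(s_h,a_h)\in[0,V_h]$. Put $\mathcal E(\pi)=\mathbb E\sum_{h<H}|e_h|$.

Telescoping gives
$$V_1^\pi(s_1)-V_1^q(s_1)=\mathbb E\sum_{h<H}e_h-\mathbb E\sum_{h\le H}\big(V_h-Q_h^q(s_h,a_h)\big).$$
The last sum is nonnegative, and it vanishes for $\pi^q$. Hence
$$(V_1^\star-V_1^{\pi^q})(s_1)\le\mathcal E(\pi^\star)+\mathcal E(\pi^q).\tag{1}$$

Expanding the square, $\mathbb Ew_h=\mathbb E[V_{h+1}^2-M_h^2-2M_he_h]$. Moreover,
$$\mathbb EM_h^2\ge\mathbb E\bar M_h^2\ge\mathbb E[V_h^2-2H(V_h-\bar M_h)],\qquad \mathbb E\bar M_h=\mathbb E[V_{h+1}-e_h].$$
Thus
$$\mathbb Ew_h\le\mathbb E[V_{h+1}^2-V_h^2]+2H\,\mathbb E[V_h-V_{h+1}]+4H\,\mathbb E|e_h| ,$$
and summing gives $\sum_h\mathbb Ew_h\le3H^2+4H\mathcal E(\pi)$. Since $12\lambda H\le1/2$,
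$$G(\pi,s_1)\ge\lambda\mathcal E(\pi)-3\lambda^2\big(3H^2+4H\mathcal E(\pi)\big)\ge\tfrac12\lambda\mathcal E(\pi)-9\lambda^2H^2 .$$
Substitute this into (1). ∎

The next lemma removes $Y$. A policy may use different actions at the same row, depending on the history. On the forest, each row has a single history, and that history has the correct law.

**Lemma 4.** *Fix $q$, $y_1$ and a deterministic Markov policy $\pi$. On $2\tau$ i.i.d. trajectories, the output of Audit satisfies*
$$\mathbb EL(q')\le L(q)-\mathbb E_{x_1\sim p_0}G(\pi,(x_1,y_1))+\Gamma/\tau .$$

*Proof.* Fix a row $i=(h,x)$. We claim that, given that $i$ is a node, the path from its root to $i$ has the law of $(x_1,\dots,x_h)$ given $x_h=x$.

Reveal the first $\tau$ trajectories backward, one step at a time. Once all steps $\ge l$ are revealed, for $2\le l\le h$, we know whether $i$ is a node. If it is, we also know its ancestor $(l,z)$ and the first trajectory through $(l,z)$. By independence and the Markov property, that trajectory's state at step $l-1$ has law $\mathbb P(x_{l-1}=\cdot\mid x_l=z)$. So the ancestors follow the time-reversed chain, which proves the claim.

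Label the nodes from the roots downward. Give $i=(h,x)$ the action that $\pi_h$ takes at $x$ and the controllable state inherited from its parent (or $y_1$ at a root), and the sign that attains $g_i(y(i))$. The resulting test has $\Phi(u)=\sum_{\text{nodes }i}\mu_ig_i(y(i))$.

The draw $F$ is independent of the forest. So, given that $i$ is a node, $y(i)$ has the law of $y_{h+1}$ under $\pi$ given $x_h=x$. Consequently,
$$\mathbb E\Phi(u)=\sum_{i=(h,x)}\mu_i\big(1-(1-\mu_i)^\tau\big)\,\mathbb E^\pi[g_i(y_{h+1})\mid x_h=x]\ \ge\ \mathbb E_{x_1}G(\pi,(x_1,y_1))-\frac{HX}\tau,$$
using $g_i\le1$ and $\mu(1-\mu)^\tau\le1/\tau$. There are at most $(3A)^{HX}$ labelings. Apply Lemma 2 conditionally on the forest and $F$, with $J\le HX$. ∎

**Proof of Theorem 1.** Per-episode regret is nonnegative, so we may complete the last epoch. Let
$$\Delta(q,y):=\mathbb E_{x\sim p_0}\big(V_1^\star-V_1^{\pi^q}\big)(x,y).$$
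The expected regret of an episode $k$ in batch $b$ is $\mathbb E\Delta(q^b,y_1^k)$. We bound the regret of epoch $T$ in three cases.

*Case $\ell\ge X$.* There is a single batch. Given the trajectory, the expected return of any policy lies in $[0,H]$ and does not depend on the exogenous kernel. Pinsker's inequality, applied to $\pi^\star$ and $\pi^q$, gives $\Delta(q,y)\le H\sqrt{2L(q)}$ for all $y$. By Lemma 1 the epoch costs at most $H\sqrt{2dT}$.

*Case $\ell<X$ and $\tau<\Gamma$.* Since $\tau\ge T\sqrt{\Gamma/d}$, we have $T\le\sqrt{d\Gamma}$. The epoch costs at most $HT\le H(d\Gamma)^{1/4}\sqrt T$.

*Case $\ell<X$ and $\tau\ge\Gamma$.* Now $\tau\le T$ and $\tau\le2T\sqrt{\Gamma/d}$. Let $B=\lceil T/(2\tau)\rceil$ be the number of batches, and let $y^b$ be the start sampled from batch $b$. For the last two batches, define $y^b$ and $q^{b+2}$ by a fictitious audit on independent trajectories.

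The trajectories used to audit $q^b$ are generated after $q^b$ and all starts of batch $b$ are fixed. They are therefore independent of $(q^b,y^b)$. Lemmas 3 and 4, with $36\lambda^2H^2\le\Gamma/\tau$, give
$$\lambda\,\mathbb E\Delta(q^b,y^b)\le4\,\mathbb E\big[L(q^b)-L(q^{b+2})\big]+5\Gamma/\tau .$$
The expected regret of batch $b$ is at most $2\tau\,\mathbb E\Delta(q^b,y^b)$. Telescoping and using Lemma 1, the epoch costs at most
$$\frac{2\tau}\lambda\Big(\frac{8d}T+\frac{5B\Gamma}\tau\Big)=48H\sqrt{\frac\Gamma\tau}\Big(\frac{8d\tau^2}{\Gamma T}+5B\tau\Big)\le1920\,HT\sqrt{\frac\Gamma\tau}\le1920\,H(d\Gamma)^{1/4}\sqrt T .$$

In every case the epoch costs at most $CH^{3/2}X^{3/4}\min\{\ell,X\}^{1/4}\sqrt T$. Sum over the powers of two $T\le K$ and use $\ell\le6\log A$. ∎

### A.3 Regret Bound for Row-AudVI

**Proof of Theorem 2.** For the visit to $i=(h,x_h^k)$, let
$$\gamma_h^k:=\max_{u\in\mathcal U_h^k}\langle p_i,\phi(u)\rangle=\max_{y\in\mathcal Y_h^k}g_i(y),$$
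where $g$ is computed from the forecast of episode $k$. Any deterministic policy, run on the observed trajectory and the simulator draw, has its true law and satisfies $y_{h+1}\in\mathcal Y_h^k$. Its gain from $s_1^k$ is thus at most the conditional expectation of $\sum_h\gamma_h^k$. By Lemma 3,
$$\lambda\,\mathbb ER_K\le4\,\mathbb E\sum_{k,h}\gamma_h^k+36\lambda^2H^2K.\tag{2}$$

Fix a row $i$. After episode $K$, append dummy visits with test set $\{0\}$ and fresh successors. At each visit, the successor has law $p_i$ conditionally on everything determined earlier, including that visit's test set. Hence the successors are i.i.d., and those of batch $b+1$ are independent of the forecast and test sets of batch $b$. We claim that the $\gamma$'s of each epoch of this row have expected sum at most $6\sqrt{X\min\{\ell',X\}}$. Put $\rho=\sqrt{\ell'/X}$.

If $\rho\ge1$, there is one batch. Every test satisfies
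$$\langle p_i,\phi(u)\rangle\le\langle p_i,\log(1+u)\rangle=\mathrm{KL}(p_i\|q_i)-\mathrm{KL}(p_i\|q_i(1+u))\le\mathrm{KL}(p_i\|q_i).$$
By Lemma 1 the expected sum is at most $X$.

If $\rho<1$ and $T\rho<1$, the sum is at most $T\le\sqrt{X\ell'}$.

Otherwise $\tau\le2T\rho$, and there are $B\le2/\rho$ batches. Apply Lemma 2 to the single row, with $J=1$ and $|\mathcal U|\le3A^H$, again using fictitious audits for the last two batches. The expected average of $\gamma$ over batch $b$ is at most
$$\mathbb E\big[\mathrm{KL}(p_i\|q_i^b)-\mathrm{KL}(p_i\|q_i^{b+2})\big]+\ell'/\tau .$$
The expected sum over the epoch is therefore at most $2X\tau/T+B\ell'\le6\sqrt{X\ell'}$. This proves the claim.

There are at most $HX$ rows, and real visits occur only in the first $\lfloor\log_2(2K)\rfloor$ epochs of each. So $\mathbb E\sum\gamma_h^k\le W$. If $W\le K$, then (2) gives $\mathbb ER_K\le98H\sqrt{WK}$. Otherwise $R_K\le HK\le H\sqrt{WK}$. Finally, $\ell'\le3H\log A$. ∎

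### A.4 Proofs of the Lower Bounds

#### A.4.1 Betting instances

Let $D=\lfloor(X-1)/3\rfloor\ge X/6$, $H_0=\lfloor H/2\rfloor$ and $n=H_0D$. The chain uses one waiting state, $D$ decision states and at most $2D$ absorbing *outcomes*. A *context* is one of the $n$ rows $(h,x)$ with $h\le H_0$ and $x$ a decision state.

The chain waits, enters a uniformly random context $i$, and then moves to an outcome drawn from $p_i$. This is a Markov chain: if no context has occurred before step $h$, each decision state occurs at step $h$ with probability $1/(D(H_0-h+1))$.

A *contract* is a function from outcomes to $[-1,1]$, taken from a finite set. A *book* $\beta$ lists a contract $\beta_{i,a}$ for each context and action. The controllable state starts as a book. At context $i$, action $a$ replaces it by $\beta_{i,a}$, and otherwise it does not change. The reward is $(1+y(x))/2$ if $h>H_0$, $y$ is a contract and $x$ is an outcome. It is zero otherwise.

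A policy that takes action $a_i$ in context $i$ therefore has regret, averaged over $x_1$, at least
$$\frac H4\cdot\frac1n\sum_i\Big(\max_a\langle p_i,\beta_{i,a}\rangle-\langle p_i,\beta_{i,a_i}\rangle\Big).\tag{3}$$

**Implementation by carry-over.** Suppose the book of each episode is a fixed function of the earlier contexts and outcomes. Replace the controllable state by the transcript of all pairs $(x_h,a_h)$, $h<H$, seen so far in at most $K$ episodes. It is initially empty, and each transition appends a pair. Since $H\ge3$ gives $H-1>H_0$, the transcript records every earlier context and outcome.

The completed episodes in a transcript determine the book, arbitrarily if they are impossible. Running the dynamics above on the entries of the current episode then determines a state of the betting instance, whose reward we use. For every exogenous kernel, a transcript and its image have the same optimal action values. So (3) also holds in this finite carry-over instance.

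#### A.4.2 Staggered codes

Let $m$ be a power of two, let $t\ge128m^5$ be an integer, and set $\varepsilon=\sqrt{8m/t}$, so that $\varepsilon m\le1/4$. Let $\chi_1,\dots,\chi_m$ be the rows of an $m\times m$ Hadamard matrix. For a *block* $b\in[m]$ and a *word* $z\in\{\pm1\}^m$, define on $\mathcal O=[m]^2\times\{\pm1\}$
$$f_{b,z}(\alpha,\alpha',\zeta):=\zeta\,z(\alpha)\,\chi_b(\alpha').$$
Writing $\mathrm{avg}$ for the uniform average on $\mathcal O$, we have $\mathrm{avg}(f_{b,z}f_{b',z'})=\mathbb 1\{b=b'\}\langle z,z'\rangle/m$. For words $\theta=(\theta_1,\dots,\theta_m)$ let
$$\Psi_\theta:=\sum_bf_{b,\theta_b},\qquad Z_\theta:=\mathrm{avg}\cosh(\varepsilon\Psi_\theta),\qquad P_\theta(o):=\frac{e^{\varepsilon\Psi_\theta(o)}}{2m^2Z_\theta}.$$
This is a distribution because $\Psi_\theta$ is odd in $\zeta$. We have $|\Psi_\theta|\le m$ and $\mathrm{avg}\,\Psi_\theta^2=m$, so Taylor expansion gives
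$$0\le Z_\theta-1-\varepsilon^2m/2\le\varepsilon^4m^3/20 .\tag{4}$$

Also $\langle P_\theta,f_{b,z}\rangle=\mathrm{avg}(f_{b,z}\sinh\varepsilon\Psi_\theta)/Z_\theta$. Replacing $\sinh$ by its argument changes the numerator by at most $\varepsilon^3m^2/5\le\varepsilon/80$, and $1\le Z_\theta\le1+1/30$. Hence
$$\big|\langle P_\theta,f_{b,z}\rangle-\varepsilon\langle z,\theta_b\rangle/m\big|\le\varepsilon/20 .\tag{5}$$

A *code* is a finite list of words. It is *separated* if any two of its entries have inner product at most $m/4$. Given codes $\mathcal C_1,\dots,\mathcal C_m$, draw each $\theta_b$ independently as a uniform entry of $\mathcal C_b$, and draw $o_1,o_2,\dots$ i.i.d. from $P_\theta$. After $j$ samples, give the entries of $\mathcal C_b$ the normalized weights
$$\omega_b^j(z)\propto\exp\Big(\varepsilon\sum_{l\le j}f_{b,z}(o_l)\Big).$$
Block $b$ is *critical at time $j$* if $\mathcal C_b$ is separated and some entry has weight in $[1/4,3/4]$.

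The posterior of $\theta$ is proportional to $Z_\theta^{-j}\prod_b\omega_b^j(\theta_b)$. For $j\le t$, (4) shows that $Z_\theta^j$ varies with $\theta$ by a factor at most $\exp(t\varepsilon^4m^3/20)\le e^{1/40}<2$. So if $z$ witnesses that block $b$ is critical,
$$\text{both }\{\theta_b=z\}\text{ and }\{\theta_b\ne z\}\text{ have posterior probability at least }1/8.\tag{6}$$

**Lemma 5.** *There are codes for which $\sum_{j=0}^{t-1}\mathbb P(\text{some block is critical at time }j)\ge ct$.*

*Proof.* It suffices to prove the bound on average over independent random codes. Define $\bar N$ by $\bar N+1=\max\{2,\lfloor e^{m/64}\rfloor\}$, and note that
$$\mathsf h:=\sum_{\nu=1}^{\bar N}\frac1\nu\ge\log(\bar N+1)\ge\frac m{128}.$$
Draw $N_b\in[\bar N]$ with $\mathbb P(N_b=\nu)=1/(\nu\mathsf h)$, and let $\mathcal C_b$ consist of $N_b+1$ independent uniform words. The true word $\theta_b$ is then independent of $N_b$ and of the $N_b$ *rival* words, which are i.i.d. uniform.

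Two random words violate separation with probability at most $\min\{1/2,e^{-m/32}\}$, by symmetry and Hoeffding's inequality. A union bound shows that $\mathcal C_b$ is separated with probability at least $1/2$.

Let
$$\Lambda_j^b:=\log\sum_{z\text{ rival}}\exp\Big(\varepsilon\sum_{l\le j}(f_{b,z}-f_{b,\theta_b})(o_l)\Big),$$
and let $E_j^b$ be the event that $\mathcal C_b$ is separated and $|\Lambda_j^b|\le1$. The true entry has weight $1/(1+e^{\Lambda_j^b})$, so block $b$ is critical on $E_j^b$.

*Step 1: each block is critical for a while.* Condition on the codes and the true entries, with $\mathcal C_b$ separated, and drop the superscript $b$. For a probability vector $\omega'$ on the rivals that is determined by the past,
$$\Lambda_{j+1}-\Lambda_j=\log\sum_z\omega'(z)e^{\varepsilon f_{b,z}(o_{j+1})}-\varepsilon f_{b,\theta_b}(o_{j+1}).$$
This increment is at most $2\varepsilon$ in absolute value. By Jensen's inequality and Hoeffding's lemma, the logarithm exceeds $\varepsilon\sum_z\omega'(z)f_{b,z}(o_{j+1})$ by an amount in $[0,\varepsilon^2/2]$. By (5) and separation, each $f_{b,z}-f_{b,\theta_b}$ has mean in $[-2.1\varepsilon,-0.65\varepsilon]$. So the conditional drift lies in $[-2.1\varepsilon^2,-0.15\varepsilon^2]$.

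Let $j^*$ be the first time that $\Lambda_j\le0$. We have $0\le\Lambda_0\le m/64$ and $\Lambda_{j^*}\ge-2\varepsilon\ge-1/2$. Optional stopping gives
$$\mathbb Ej^*\le\frac{m/64+1/2}{0.15\,\varepsilon^2}\le\frac{7t}{16},$$
so $j^*\le7t/8$ with probability at least $1/2$.

Consider the next $\lfloor1/(128\varepsilon^2)\rfloor<t/8$ steps. Their total drift is at most $1/4$ in absolute value, and their martingale part has variance at most $1/32$. By Kolmogorov's maximal inequality, the martingale part stays in $[-1/4,1/4]$ with conditional probability at least $1/2$. In that case $|\Lambda_j|\le1$ at time $j^*$ and throughout these steps. Removing the conditioning,
$$\sum_{j<t}\mathbb P(E_j^b)\ge\frac18\cdot\frac1{128\varepsilon^2}=\frac t{8192\,m}.\tag{7}$$

*Step 2: the critical periods overlap little.* Fix $j$, and condition instead on $\theta$ and the samples. The events $E_j^1,\dots,E_j^m$ are now independent. Moreover $e^{\Lambda_j^b}=S_{N_b}$, where $S_\nu=\xi_1+\dots+\xi_\nu$ is a sum of i.i.d. positive variables independent of $N_b$. By exchangeability,
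$$\sum_{\nu\ge1}\frac1\nu\,\mathbb E\frac{S_\nu}{(1+S_\nu)^2}=\mathbb E\sum_{\nu\ge1}\frac{\xi_\nu}{(1+S_\nu)^2}\le\mathbb E\sum_{\nu\ge1}\Big(\frac1{1+S_{\nu-1}}-\frac1{1+S_\nu}\Big)\le1 .$$
Since $S/(1+S)^2\ge3/16$ on $[1/e,e]$, each $E_j^b$ has conditional probability at most $16/(3\mathsf h)\le700/m$.

Let $\Sigma\le700$ be the sum of these $m$ conditional probabilities. By independence, the union has conditional probability at least $1-e^{-\Sigma}\ge\Sigma/701$. Thus
$$\mathbb P\Big(\bigcup_bE_j^b\Big)\ge\frac1{701}\sum_b\mathbb P(E_j^b).$$
Sum over $j$ and apply (7). ∎

#### A.4.3 Proof of Theorem 3

Let $\kappa=\min\{\lfloor\log_2A\rfloor,D\}$, let $m$ be the largest power of two with $\kappa m^2\le D$, and let $t=\lfloor K/(2n\kappa)\rfloor$. We have $n\kappa m^5\le nD^{5/2}\le HX^{7/2}/93$, so the assumption on $K$ gives $t\ge128m^5$. Fix the codes of Lemma 5.

*The instance.* The outcomes are $[\kappa]\times\mathcal O$. A *cell* is a pair consisting of a context and an index in $[\kappa]$. Each cell has its own parameter $\theta$, drawn independently from the codes. From a context, the chain picks a uniform index and then draws $o$ from $P_\theta$ for that cell. Each episode thus visits one of the $n\kappa$ cells, uniformly and independently.

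Map the actions onto $\{\pm1\}^\kappa$, so that an action assigns a sign to each cell of its context. Before each episode, examine the samples collected in each cell. If some block is critical, take the first such block $b$ and its first witness $z$, and let the cell's *offer* be
$$\tfrac12\big(f_{b,z}-\tfrac34\varepsilon\big).$$
Otherwise the offer is zero. On the outcomes of a cell, the contract of an action pays the action's sign times the offer. The book is a fixed function of earlier contexts and outcomes, so it can be implemented by carry-over.

*The regret.* By (5) and separation, a nonzero offer has mean at least $\varepsilon/10$ if $\theta_b=z$, and at most $-\varepsilon/10$ otherwise. A wrong sign therefore costs at least $\varepsilon/5$. Call an episode a *mistake* if the visited cell has a nonzero offer and receives the wrong sign. Draw all the learner's randomness in advance. The visited cell is independent of the parameters, offers and signs, so (3) gives
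$$\mathbb ER_K\ge\frac{H\varepsilon}{20}\,\mathbb E[\text{number of mistakes}],$$
where the expectations include the prior.

Fix a cell. Condition on the sequence of visited cells, the learner's randomness, and the parameters and samples of all other cells. These are independent of this cell's parameter and sample sequence. By Chebyshev's inequality, the cell is visited at least $t$ times with probability at least $1/2$.

At its $(j+1)$-th visit, the offer and the sign are functions of $o_1,\dots,o_j$. If $j<t$ and a block is critical, (6) shows that the sign is wrong with conditional probability at least $1/8$. By Lemma 5, the cell contributes $\Omega(t)$ expected mistakes. Hence
$$\mathbb ER_K=\Omega(H\varepsilon\,n\kappa t)=\Omega\big(H\sqrt{n\kappa mK}\big).$$
Finally, $n=\Omega(HX)$, $\kappa m\ge\frac12\sqrt{D\kappa}$ and $\kappa=\Omega(\min\{\log A,X\})$. Some value of the parameters attains the average over the prior. ∎

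#### A.4.4 Proof of Theorem 4

Use the outcomes $[D]\times\{\pm1\}$. Draw $\theta\in\{\pm1\}^{n\times D}$ uniformly, and set
$$p_i(\alpha,\zeta)=\frac{1+\varepsilon\zeta\theta_{i\alpha}}{2D},\qquad \varepsilon=\tfrac13\min\big\{1,\sqrt{nD/K}\big\}.$$
Before episode $k$, the environment draws a decoy $\theta'$ from the posterior of $\theta$ given the earlier trajectories, conditionally independently of $\theta$. A fair coin orders the pair $(\theta,\theta')$ as $(\theta^+,\theta^-)$. The book is $\beta_{i,\pm}(\alpha,\zeta)=\zeta\theta_{i\alpha}^\pm$.

Given the trajectories, $\theta$ and $\theta'$ are i.i.d. The coin is therefore still fair given the trajectories and the book. So in each context a forgetful learner follows the decoy with conditional probability $1/2$. Following it in context $i$ costs $2\varepsilon\,|\{\alpha:\theta_{i\alpha}\ne\theta'_{i\alpha}\}|/D$.

Flipping one coordinate of $\theta$ changes the law of $K$ trajectories by relative entropy
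$$\frac K{nD}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3K\varepsilon^2}{nD}\le\frac13 .$$
By Pinsker's inequality, every randomized estimator of $\theta_{i\alpha}$ from the trajectories errs with probability at least $1/4$. The decoy coordinate $\theta'_{i\alpha}$ is such an estimator. By (3), $\mathbb ER_K\ge HK\varepsilon/16$, which is the claimed bound, and some $\theta$ attains it.

For ExAVI, fix $\theta$ and the environment's randomness so that the bound still holds. The book is then a fixed function of the earlier trajectories and can be implemented by carry-over. This preserves the optimal action values under every estimated kernel, so ExAVI takes the same actions and incurs the same regret. ∎

## B Complexity Analysis

The maximization over labelings in Audit is a dynamic program on the forest. For a node $i=(h,x)$, let $N_i(x')$ count the transitions from $i$ to $x'$ in the scoring sample, and define
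$$\psi_i(y)=\max_{\sigma}\sum_{x'}N_i(x')\,\phi\big(\sigma\lambda\delta_i^q(y,x')\big)+\sum_{i'\text{ child of }i}U_{i'}(y),\qquad U_i(y)=\max_a\psi_i\big(F_h(x,y,a)\big).$$
The best score is $\tau^{-1}\sum_{\text{roots }i}U_i(y_1)$, and backtracking gives a maximizer. Given $V^q$, the counts and the simulator draw, this takes $O(HXY(X+A))$ operations, no more than one run of tabular value iteration. AudVI performs $O(\sqrt X\log(2K))$ audits and replanning steps in total.
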